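\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A ring of defenders]{Two Circling Attacker Groups Can Force a Ring of Defenders: Long-Run Solution of a Wasserstein Tracking Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the control problem behind mean-field games with Kantorovich potential coupling, in which defenders pay their kinetic energy plus their squared Wasserstein distance to the attackers. We ask into how many groups the defenders should split. We solve the noise-free, long-horizon problem in the plane for two point groups of attackers, of masses $p\le 1/2$ and $1-p$, at the ends of a uniformly rotating diameter. Below an explicit angular speed $\omega_c\approx0.975$, two defender groups follow the attackers. Above it, defenders circulate on a strictly convex closed curve in the rotating frame and are assigned to the lighter attacker group for a fraction $q=\max\{p,q_*(\omega)\}$ of the time. Any remaining defenders follow the heavier group. Finitely many groups attain the optimal long-run cost if and only if $q$ is rational. The least number is then the denominator of $q$, plus one if $p<q$. For every $p<1/2$ there are speeds at which a continuous ring is necessary. The same long-run configurations arise in the game with vanishing diffusion and asymptotically constant coupling weight.
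\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and Organization of the Paper}

Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan \cite{AAHKB} describe the defense of high-value units by a mean-field game (MFG) whose coupling is the Kantorovich potential from the defender distribution to a prescribed attacker distribution. They prove short-time existence on the torus and compute planar examples. In these examples the defenders divide into two parts against two attacker groups, and into three parts against three. This raises a structural question: does the number of attacker groups bound the number of groups in an optimal defense?

We study this question for the prototype in \cite[Section~2]{AAHKB}, whose running cost is the control effort plus a constant multiple of $W_2^2$. Without diffusion, this is the swarm tracking problem of Emerick, Bamieh and their coauthors. It has been solved on the line \cite{EPB} and for a static target \cite{EB}. Moving targets in higher dimensions are treated in \cite{EJB} through necessary conditions and model predictive control. On the line each quantile of the population solves its own scalar problem, and quantiles assigned to the same attacker group track the same signal. Thus the line gives no reason for further splitting.

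We show that in the plane there is no bound, already for two attacker groups. We place groups of masses $p\le1/2$ and $1-p$ at the ends of a diameter rotating with angular speed $\omega$. For the noise-free problem we determine the optimal long-run cost for all $p$ and $\omega$. For all speeds except one threshold $\omega_c$, we also determine the least number of groups that attains this cost, and the configurations that nearly optimal defenses approach in time average (Theorem~\ref{thm:main}).

For $\omega<\omega_c$ the defenders form the expected two groups. For $\omega>\omega_c$ a positive fraction of them keep changing targets, all with the same periodic schedule up to a time shift. The schedule is the unique minimizer of an elementary function of two variables. The number of groups depends on the arithmetic of the fraction $q$ of time that it devotes to the lighter attacker group. If $q$ is irrational, the defenders must fill a whole closed curve. This also happens for rational $p$, and in fact for every $p<1/2$ at suitable speeds (Corollary~\ref{cor:ring}).

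Theorem~\ref{thm:noise} carries the limiting configurations over to the game with small diffusion, concentrated attacker groups and a nearly constant weight on the coupling. In the attrition model of \cite{AAHKB} this weight depends on the history of the engagement. We do not treat weights that vary substantially.

Splitting of mass is known in other transport problems, notably for Brenier's generalized flows \cite{Br} and in Friesecke's three-marginal example \cite{Fr}. A barycenter of finitely many finitely supported measures is still finitely supported \cite{ABM}. We are not aware of an earlier exact solution of the tracking problem in which a two-point target forces a continuous distribution.

The first half of our proof adapts known ideas. Calibrated paths and their non-crossing property come from Mather and Ma\~n\'e \cite{Mat,Man}; see \cite{Ca} for weak KAM theory in MFGs. Two-dimensional topology was used to obtain periodic minimizers in \cite{LM} and, for magnetic Lagrangians, in \cite{CMP}. Reflection arguments for periodicity appear in \cite{Mu,GLL}. In particular, Giuliani, Lebowitz and Lieb \cite{GLL} study periodic ground states with nonzero magnetization for one-dimensional sharp interface models with reflection positive interactions and small perturbations of them. The choice of targets in our problem is a model of this type, but with the oscillating kernel $e^{-|t|}\cos\omega t$. Two steps are specific to it. A curvature bound leaves only two changes of target per period. A Hessian estimate then gives uniqueness of the schedule at every speed above the threshold.

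Subsection~\ref{ss:ot} fixes notation, and Section~\ref{s:mot} explains the mechanism for fast rotation. Section~\ref{s:model} states the problem and computes the cost of a periodic schedule. Section~\ref{s:main} contains the auxiliary results and the main theorem. Section~\ref{s:mfg} treats the game with diffusion.

\subsection{Optimal Transport Notation}\label{ss:ot}

We identify $\R^2$ with $\C$ and write $y=y_1+iy_2$ and $x^-=\max\{-x,0\}$. For $m,\mu$ in the space $\mathcal P_2(\C)$ of probability measures with finite second moment,
\[
W_2^2(m,\mu)=\min\bigl\{\E|X-X'|^2:\ X\sim m,\ X'\sim\mu\bigr\}.
\]
We choose the additive constant in a Kantorovich potential $\varphi_{m\to\mu}$ so that its dual potential has zero $\mu$-mean. Kantorovich duality \cite{Sa} then gives
\begin{equation}\label{eq:dual}
\int\varphi_{m\to\mu}\,dm'\le W_2^2(m',\mu)\quad\text{for all }m'\in\mathcal P_2(\C),\quad\text{with equality at }m'=m.
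\end{equation}
Constants $C$ never depend on the time horizon.

\section{Motivation}\label{s:mot}

The following computation is not used in the proofs. Suppose that the attackers sit at $\pm e^{i\omega t}$ and that $\omega$ is large. A defender who always tracks the same group cannot keep up with it. Such a defender stays near the origin and pays almost $1$ per unit time.

Now let a defender stand still at distance $\rho$ from the origin. Assign it to the lighter group during the fraction $q$ of each turn in which that group is nearest, and to the heavier group otherwise. Its mean cost is $1+\rho^2-\frac4\pi\rho\sin\pi q$, and the best $\rho$ gives
\[
1-\frac4{\pi^2}\sin^2\pi q .
\]
So changing targets pays. However, the Wasserstein distance requires that mass $p$ be assigned to the lighter group at \emph{every} instant. The defenders' arcs of length $2\pi q$ must therefore cover the circle evenly, and finitely many such arcs can do this only if $q$ is rational. We will show that the same mechanism governs the exact optimum at every speed above a threshold.

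\section{The Tracking Model}\label{s:model}

\subsection{Mean-Field Control Problem}

Fix $0<p\le1/2$ and $\omega>0$. The attacker distribution is
\[
\mu_t=p\,\delta_{e^{i\omega t}}+(1-p)\,\delta_{-e^{i\omega t}}.
\]
A \emph{plan} on $[0,T]$ is a random path $X\in H^1(0,T;\C)$. With $m_t=\operatorname{Law}X(t)$, its mean cost is
\[
J_T(X)=\frac1T\int_0^T\Bigl(\E|\dot X(t)|^2+W_2^2(m_t,\mu_t)\Bigr)dt .
\]
The plan \emph{has at most $M$ groups} if its law is carried by at most $M$ paths, with arbitrary masses. A running cost $\alpha\E|\dot X|^2+\kappa W_2^2$, with attackers rotating at angular speed $\omega_0$ on a circle of any radius, reduces to this one by scaling, with $\omega=\omega_0\sqrt{\alpha/\kappa}$.

\begin{problem}\label{prob}
Let $V=\liminf_{T\to\infty}\inf_XJ_T(X)$, and define $V_M$ in the same way using plans with at most $M$ groups. Find $V$ and
\[
M_*=\inf\{M:\ V_M=V\}\in\mathbb N\cup\{\infty\},
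\]
and describe the plans whose cost tends to $V$.
\end{problem}

\subsection{Rotating Frame and Switching Cycles}

Set
\[
z=1+i\omega,\qquad \Omega=|z|,\qquad r=\Omega^{-2}=\Re\frac1z .
\]
A defender at $x(t)=e^{i\omega t}y(t)$ who is assigned to the group at $se^{i\omega t}$, $s=\pm1$, pays $1-r+L_s(y,\dot y)$ per unit time, where
\begin{equation}\label{eq:Ls}
L_s=|\dot y+i\omega y|^2+|y-s|^2-(1-r)=|\dot y|^2+2\omega\Im(\bar y\dot y)+\Omega^2|y-sr|^2 .
\end{equation}
We call $s$ the \emph{label}. Two properties are visible from the first expression. The action is invariant under the \emph{reflection} $y(t)\mapsto\bar y(-t)$. Also, $L_s$ does not increase when the path is projected onto the closed unit disc.

For a given label function $s(t)$, the Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\ddot y+2i\omega\dot y=\Omega^2(y-sr).
\end{equation}
Its only bounded solution on $\R$ is
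\begin{equation}\label{eq:conv}
y(t)=\frac12\int_\R e^{-|\tau|-i\omega\tau}s(t-\tau)\,d\tau ,
\end{equation}
and this solution satisfies $|y|\le1$. A constant label gives $y\equiv sr$ and $L_s=0$.

\begin{definition}
For $a,b>0$ put $\ell=a+b$ and $q=a/\ell$. The cycle $y^{a,b}$ is the path \eqref{eq:conv} for the $2\ell$-periodic label equal to $1$ on $(-a,a)$ and to $-1$ on $(a,a+2b)$. Its action over one period is $E(a,b)=\int_0^{2\ell}L_{s(t)}\,dt$.
\end{definition}

The label is even about $0$ and about $\ell$, so $y^{a,b}(0)$ and $y^{a,b}(\ell)$ are real. Define
\[
w_+=-\frac{2\sinh zb}{\sinh z\ell},\qquad w_-=-\frac{2\sinh za}{\sinh z\ell},\qquad
K(\xi)=\frac{1/2}{1+(\xi-\omega)^2}+\frac{1/2}{1+(\xi+\omega)^2}.
\]

\begin{lemma}
For $y=y^{a,b}$ we have
\begin{equation}\label{eq:vel}
\dot y_1(t)=\Re(w_+\sinh zt)\ \ (0\le t\le a),\qquad \dot y_1(\ell-t)=\Re(w_-\sinh zt)\ \ (0\le t\le b).
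\end{equation}
Moreover,
\begin{equation}\label{eq:E}
E(a,b)=8\Re\frac{\sinh za\,\sinh zb}{z^2\sinh z(a+b)},
\end{equation}
\begin{equation}\label{eq:Fourier}
\frac{E(a,b)}{2\ell}=\frac8{\pi^2}\sum_{n\ge1}\Bigl(r-K\bigl(\tfrac{n\pi}{\ell}\bigr)\Bigr)\frac{\sin^2\pi nq}{n^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:conv}, $y_1=\Re f$, where $f=\frac12e^{-z|\cdot|}*s$ is the bounded $C^1$ solution of $-f''+z^2f=zs$. Matching values and derivatives at $t=a$ gives
\[
zf(t)=1+w_+\cosh zt\ \ (|t|\le a),\qquad zf(t)=-1-w_-\cosh z(t-\ell)\ \ (|t-\ell|\le b).
\]
This proves \eqref{eq:vel}. Testing \eqref{eq:EL} with $\bar y$ over a period yields $\int(|\dot y+i\omega y|^2+|y|^2)=\int sy_1$. Hence $E=\int_0^{2\ell}(r-sy_1)\,dt$, and inserting $f$ gives \eqref{eq:E}.

The Fourier transform of $\frac12e^{-|t|}\cos\omega t$ is $K$, and $K(0)=r$. For $n\neq0$, the $n$-th Fourier coefficient of $s$ is $2\sin(\pi nq)/(\pi n)$. Parseval's identity now gives \eqref{eq:Fourier}.
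\end{proof}

\begin{lemma}\label{lem:threshold}
The equation
\begin{equation}\label{eq:wc}
\frac{1-\omega^2}{2\omega}=\max_{\theta>0}\frac{-\sin\theta}{\sinh(\theta/\omega)}
\end{equation}
has a unique positive solution $\omega_c$, and $0.9<\omega_c<1$. If $\omega\le\omega_c$, then $E\ge0$ everywhere. If $\omega>\omega_c$, then $E(a,a)<0$ for some $a$.
\end{lemma}

\begin{proof}
The maximum is attained in $[\pi,2\pi]$. It is positive, continuous and increasing in $\omega$, and it is at most $1/\sinh\pi<0.1$ for $\omega\le1$. The left side is strictly decreasing, exceeds $0.1$ at $\omega=0.9$, and vanishes at $\omega=1$. This proves the first claim.

By \eqref{eq:E}, $E=8\Re\bigl[(z^2\coth za+z^2\coth zb)^{-1}\bigr]$. So $E$ has the sign of $\Re(z^2\coth za)+\Re(z^2\coth zb)$. The other claims follow from
\[
\Re(z^2\coth zt)=\frac{(1-\omega^2)\sinh2t+2\omega\sin2\omega t}{\cosh2t-\cos2\omega t}
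\]
with $\theta=2\omega t$.
\end{proof}

Numerically $\omega_c\approx0.975$. The proofs use only that $2\omega>\Omega$ for $\omega\ge\omega_c$.

\section{The Long-Run Optimal Defense}\label{s:main}

We first replace the constraint on the assigned masses by a price and classify the optimal motions of one defender. We then show that each price selects at most one cycle. Finally we choose the price and restore the constraint. In Subsections~\ref{ss:one} and~\ref{ss:unique} we assume $\omega\ge\omega_c$.

\subsection{The Representative Defender}\label{ss:one}

Fix a price $c\ge0$ and let
\[
\lambda(c)=-\inf\frac1{|I|}\int_I\min_{s=\pm1}\bigl(L_s(y,\dot y)+2cs\bigr)\,dt .
\]
The infimum runs over nondegenerate compact intervals $I$ and paths $y\in H^1(I;\C)$ with both endpoints on the real axis. The function $\lambda$ is finite and Lipschitz. The constant paths $\pm r$ show that
\[
\beta_\pm:=\lambda(c)\pm2c\ge0 .
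\]
Define
\begin{equation}\label{eq:L}
\cL=\min_s(L_s+\beta_s)=|\dot y|^2+2\omega\Im(\bar y\dot y)+U(y),\qquad U(y)=\min_s\bigl(\Omega^2|y-sr|^2+\beta_s\bigr).
\end{equation}
The minimizing label is the sign of $y_1-c$. More precisely,
\begin{equation}\label{eq:mislabel}
L_s+\beta_s=\cL+4\bigl(s(y_1-c)\bigr)^- .
\end{equation}

Let $u(x)$ be the infimum of $\int\cL$ over paths of any duration from the real axis to $x$. Paths with real endpoints have $\int\cL\ge0$. Hence $u$ is finite and vanishes on $\R$. Appending segments traversed at unit speed shows that $u$ is locally Lipschitz. By concatenation, every path satisfies
\begin{equation}\label{eq:cal}
\int_{t_0}^{t_1}\cL(y,\dot y)\,dt\ge u(y(t_1))-u(y(t_0)).
\end{equation}
A path $y:\R\to\C$ is \emph{calibrated} if equality holds for all $t_0<t_1$. The difference of the two sides is nonnegative and additive in the interval. So equality on an interval passes to its subintervals, and it is preserved by concatenation.

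Applying \eqref{eq:cal} to one period of a cycle gives
\begin{equation}\label{eq:Phi}
\Phi_c(a,b):=E(a,b)+2\beta_+a+2\beta_-b\ge\int_0^{2\ell}\cL\,dt\ge0 .
\end{equation}
Let $Z_c\subset(0,\infty)^2$ be the zero set of $\Phi_c$.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(i)] Two calibrated paths that agree at one time agree at all times.
\item[(ii)] A calibrated path that is real at two different times is either a constant $sr$ with $\beta_s=0$, or a time shift of a cycle $y^{a,b}$ with $(a,b)\in Z_c$.
\item[(iii)] If $(a,b)\in Z_c$, then $y=y^{a,b}$ is calibrated and traverses a strictly convex simple closed curve once per period. Moreover, $y_1$ is strictly decreasing on $[0,\ell]$, and $y_1(a)=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: curvature.} Let $y$ be calibrated. By \eqref{eq:cal}, it minimizes $\int\cL$ between any two of its points, among paths of any duration. Put $s(t)=1$ if $y_1(t)\ge c$ and $s(t)=-1$ otherwise. We have $\cL\le L_{s(t)}+\beta_{s(t)}$, with equality along $y$. So $y$ also minimizes the action with this label function held fixed. It therefore solves \eqref{eq:EL} and belongs to $W^{2,\infty}_{\rm loc}$.

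A linear rescaling of time does not change $\int\Im(\bar y\dot y)$. Minimality under such rescalings gives $\int|\dot y|^2=\int U(y)$ on every interval, so
\[
|\dot y|^2=U(y)\ge\Omega^2|y-s(t)r|^2 .
\]
Suppose that $\dot y(t_0)=0$. Then $y(t_0)=s_0r$ for a label $s_0$ with $\beta_{s_0}=0$. Hence $|\dot y|\le\Omega|y-s_0r|$ at all times, and $y$ is constant by Gr\"onwall's inequality. Otherwise $\dot y$ never vanishes, and \eqref{eq:EL} gives, almost everywhere,
\begin{equation}\label{eq:turn}
\frac d{dt}\arg\dot y=\Im\frac{\ddot y}{\dot y}=-2\omega+\Omega^2\Im\frac{y-sr}{\dot y}\le\Omega-2\omega<0 .
\end{equation}

\emph{Step 2: proof of (i).} Suppose that $y(t_0)=\tilde y(t_0)$. The path that follows $y$ before $t_0$ and $\tilde y$ afterwards is calibrated, hence $C^1$. So the velocities agree at $t_0$. If they vanish, both paths are constant.

Otherwise, on each side of $t_0$, the sign of $y_1-c$ near $t_0$ is nonzero and is determined by $y(t_0)$ and $\dot y(t_0)$. This is clear unless $y_1(t_0)=c$ and $\dot y_1(t_0)=0$, and in that case it follows from \eqref{eq:turn}. Both paths thus solve the same linear initial value problem near $t_0$. The set where they agree is open and closed.

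\emph{Step 3: proof of (ii).} Constant paths were identified in Step 1, so let $y$ be nonconstant. Suppose that $y(t_0)$ is real. Since $u=0$ on $\R$, the path minimizes the action on $[t_0,t_0+1]$ even when its initial point is free to move along $\R$. The natural boundary condition is $\Re(\dot y+i\omega y)(t_0)=0$, that is, $\dot y_1(t_0)=0$. In particular the zeros of $y_2$ are simple.

Take consecutive zeros $t_0<t_1$, and extend $y|_{[t_0,t_1]}$ to $\R$ by successive reflections. Each piece has action zero and real endpoints, so the extension is calibrated. By (i) it equals $y$. Hence $y$ is periodic, and the sign of $y_2$ shows that its least period is $2(t_1-t_0)$. Applying (i) to time shifts of $y$ shows that the closed curve is simple.

By Hopf's theorem \cite{Ho}, the tangent of a regular simple closed $C^1$ curve turns by $\pm2\pi$. Together with \eqref{eq:turn}, this shows that the curve is strictly convex and that $\dot y_1$ vanishes exactly twice per period. Thus $y_1$ is strictly monotone on $[t_0,t_1]$, and it is even about both endpoints. The label is not almost everywhere constant, since \eqref{eq:conv} would then make $y$ constant. So $\min y_1<c<\max y_1$.

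Shift time so that $y_1$ is maximal at $0$. The label is then that of a cycle, and $y=y^{a,b}$ by \eqref{eq:conv}. Both inequalities in \eqref{eq:Phi} are equalities, so $(a,b)\in Z_c$.

\emph{Step 4: proof of (iii).} If $\Phi_c(a,b)=0$, then $y^{a,b}$ is calibrated by \eqref{eq:Phi}. It is real at $0$ and $\ell$. Equation \eqref{eq:EL} determines the label from the path. So the path is nonconstant, and its label coincides with the one in Step 1. Step 3 now gives the stated properties.
\end{proof}

Let $\mathcal M_c\subset C(\R;\C)$ be the set of the constants and shifted cycles listed in (ii). We give $C(\R;\C)$ the topology of locally uniform convergence, and we extend paths on $[0,T]$ by constants.

\begin{lemma}\label{lem:compact}
Let $T_n\to\infty$, and let $Y^n$ be random paths on $[0,T_n]$ in the closed unit disc such that
\[
\limsup_n\frac1{T_n}\E\int_0^{T_n}\cL(Y^n,\dot Y^n)\,dt\le0 .
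\]
Let $\tau_n$ be uniform on $[0,T_n]$ and independent of $Y^n$. Then the laws of $Y^n(\tau_n+\cdot)$ are tight, and every limit is concentrated on $\mathcal M_c$. Moreover, $\mathcal M_c\neq\emptyset$ for every $c\ge0$.
\end{lemma}

\begin{proof}
On the disc, $\cL\ge\frac12|\dot y|^2-C$. So the $H^1(-k,k)$ norm of $Y^n(\tau_n+\cdot)$ has bounded second moment for each $k$, which gives tightness. A shift by $t$ changes the law by at most $|t|/T_n$ in total variation. Hence any limit $Y$ is stationary.

The action on $[0,1]$ is bounded below and lower semicontinuous under uniform convergence. Therefore
\[
\E\int_0^1\cL(Y,\dot Y)\,dt\le0=\E\bigl[u(Y(1))-u(Y(0))\bigr].
\]
By \eqref{eq:cal} and stationarity, $Y$ is almost surely calibrated.

The imaginary part of \eqref{eq:EL} reads $\frac d{dt}(\dot Y_2+2\omega Y_1)=\Omega^2Y_2$. If $Y_2$ has at most one zero, the stationary process $\dot Y_2+2\omega Y_1$ is eventually strictly monotone. By Poincar\'e recurrence this event has probability zero. Lemma~\ref{lem:structure}(ii) gives $Y\in\mathcal M_c$ almost surely.

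For the last claim, take a minimizing sequence in the definition of $\lambda(c)$. Project its paths onto the disc and extend them by reflections to longer and longer intervals. The resulting deterministic paths satisfy the hypothesis.
\end{proof}

\subsection{Uniqueness of the Optimal Cycle}\label{ss:unique}

The function $E$ oscillates. We confine $Z_c$ to a region on which the Hessian of $E$ is positive definite.

Let $\gamma=\arctan\omega$ and $\eta=\frac\pi4-\frac\gamma2\in(0,\frac\pi4)$. Then $\tan2\eta=1/\omega$ and $\tan\eta=1/(\Omega+\omega)$. For $t>0$, let $\Theta(t)$ be the continuous argument of
\[
\sinh zt=\sinh t\cos\omega t+i\cosh t\sin\omega t
\]
with $\Theta(0+)=\gamma$. The angles $\Theta(t)$ and $\omega t$ pass the positive multiples of $\pi/2$ together, and
\[
|\Theta(t)-\omega t|<\frac\pi2,\qquad \cot\Theta(t)=\tanh t\,\cot\omega t,\qquad
\Theta'(t)=\frac{\omega\sinh2t-\sin2\omega t}{\cosh2t-\cos2\omega t}>0 .
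\]
We have $w_\pm=i|w_\pm|e^{i\psi_\pm}$ with
\[
\psi_+=\frac\pi2+\Theta(b)-\Theta(\ell),\qquad \psi_-=\frac\pi2+\Theta(a)-\Theta(\ell).
\]
Differentiating \eqref{eq:E} gives
\begin{equation}\label{eq:grad}
E_a=2\Re\frac{w_+^2}z=-\frac{2|w_+|^2}\Omega\cos(2\psi_+-\gamma),\qquad
E_b=2\Re\frac{w_-^2}z=-\frac{2|w_-|^2}\Omega\cos(2\psi_--\gamma).
\end{equation}
Define
\[
\cR=\{(a,b):\ \omega(a+b)\ge\pi,\ \ \psi_+\ge-\eta,\ \ \psi_-\ge-\eta\}.
\]

\begin{lemma}\label{lem:local}
$Z_c\subset\cR$.
\end{lemma}

\begin{proof}
Let $(a,b)\in Z_c$. It minimizes $\Phi_c/\ell$, so the derivative of $E/\ell$ in $\ell$ at fixed $q$ vanishes. We have $K'<0$ on $[\omega,\infty)$. By \eqref{eq:Fourier}, this derivative is therefore negative when $\pi/\ell\ge\omega$. Hence $\omega\ell>\pi$.

By \eqref{eq:vel} and Lemma~\ref{lem:structure}(iii), $\sin(\psi_-+\Theta(t))\ge0$ for $0<t\le b$. At $t=b$ the angle equals $\frac\pi2+\Theta(a)+\Theta(b)-\Theta(\ell)$. This lies in $(-\pi,2\pi)$, and therefore in $[0,\pi]$. By continuity the angle stays in $[0,\pi]$ as $t\downarrow0$, so $\psi_-\ge-\gamma$. In particular $2\psi_--\gamma>-3\pi/2$.

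On the other hand $E_b=-2\beta_-\le0$, so $\cos(2\psi_--\gamma)\ge0$. It follows that $2\psi_--\gamma\ge-\pi/2$, which is $\psi_-\ge-\eta$. The argument for $\psi_+$ is the same.
\end{proof}

\begin{lemma}\label{lem:hess}
At every point of $\cR$ we have $\omega a,\omega b\in(0.9,\pi]$, and $D^2E$ is positive definite.
\end{lemma}

\begin{proof}
By symmetry assume $a\le b$, so that $-\eta\le\psi_-\le\psi_+$. Put $\theta=\omega a$.

\emph{Step 1: the durations.} Since $\Theta(\ell)\ge\pi$, we have $\Theta(a)\ge\frac\pi2-\eta$. Suppose that $\theta\le0.9$. Then $\tanh a\ge a/\sqrt{1+a^2}\ge\theta/\Omega$. Using $1.25<\tan0.9<1.3$ and $2\omega>\Omega$, we get
\[
\cot\Theta(a)\ge\frac{\theta\cot\theta}\Omega\ge\frac{0.9\cot0.9}\Omega>\frac2{3\Omega}>\frac1{\Omega+\omega}=\tan\eta ,
\]
a contradiction. Thus $\theta>0.9$.

The angles $\Theta(a+\pi/\omega)-\pi$ and $\Theta(a)$ lie in the same quadrant. They are equal if $\theta$ is a multiple of $\pi/2$. Otherwise their cotangents have ratio
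\[
k=\frac{\tanh(a+\pi/\omega)}{\tanh a}\in\Bigl[1,1+\frac\pi\theta\Bigr]\subset[1,5],
\]
so they differ by at most $\arctan\frac{k-1}{2\sqrt k}<\frac\pi4$. If $\omega b>\pi$, this gives $\Theta(\ell)-\Theta(a)>3\pi/4$, hence $\psi_-<-\eta$. Therefore $\omega b\le\pi$.

\emph{Step 2: the angles.} Put $v=\omega\ell-\pi\ge0$ and $v'=\pi-\omega b\in[0,\frac\pi2]$. Then $v+v'=\theta$. Let $g(x)=\arctan(\tan x/\tanh\ell)$ on $[0,\frac\pi2)$, and let $g=\frac\pi2$ on $[\frac\pi2,\infty)$. This function is concave with $g(0)=0$, hence subadditive. We have $\Theta(\ell)-\pi\ge g(v)$ and $\pi-\Theta(b)\ge g(v')$, so
\[
\psi_+\le\frac\pi2-g(\theta).
\]
If $\theta\ge\frac\pi2$, then $\psi_-\le\psi_+\le0$. If $\theta<\frac\pi2$, then $\psi_-\le0$ because $\Theta(a)<\frac\pi2$, and $\psi_+\le\arctan(\tanh\ell\cot\theta)$ with $\cot\theta<0.8$. In both cases
\[
-\eta\le\psi_-\le0,\qquad -\eta\le\psi_+\le\arctan(0.8\tanh\ell).
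\]
In particular $|\psi_\pm|<\pi/4$, and we may define $\rho_\pm\ge0$ by $\tanh\rho_\pm=|\tan\psi_\pm|$. Equivalently, $\sinh2\rho_\pm=|\tan2\psi_\pm|$. If $|\psi_\pm|\le\eta$, then $\rho_\pm\le\frac1{2\omega}\le\frac\ell{2\pi}$. Also $0.8\tanh\ell\le\tanh(0.8\ell)$. Hence
\begin{equation}\label{eq:rho}
\rho_++\rho_-\le0.8\,\ell+\frac\ell{2\pi}<\ell .
\end{equation}

\emph{Step 3: the Hessian.} From \eqref{eq:grad},
\[
E_{aa}=-4\Re(w_+^2\coth z\ell),\qquad E_{bb}=-4\Re(w_-^2\coth z\ell),\qquad E_{ab}=4\Re\frac{w_+w_-}{\sinh z\ell}.
\]
Put $\Sigma=\psi_++\psi_-$ and $\Delta=\psi_+-\psi_-$. Then $D^2E$ is congruent to
\[
H=\Re\begin{pmatrix}e^{2i\psi_+}\coth z\ell&-e^{i\Sigma}/\sinh z\ell\\ -e^{i\Sigma}/\sinh z\ell&e^{2i\psi_-}\coth z\ell\end{pmatrix}.
\]
The identities $2\Re A\Re B=\Re(AB)+\Re(A\bar B)$ and $\coth^2-\sinh^{-2}=1$ give
\begin{align*}
|\sinh z\ell|^2\det H&=\tfrac12\bigl(|\sinh z\ell|^2\cos2\Sigma+|\cosh z\ell|^2\cos2\Delta-1\bigr)\\
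&=\sinh^2\ell\,\cos2\psi_+\cos2\psi_--\sin^2\omega\ell\,\sin^2\Sigma-\cos^2\omega\ell\,\sin^2\Delta\\
&\ge\sinh^2\ell\,\cos2\psi_+\cos2\psi_--\sin^2(|\psi_+|+|\psi_-|)\\
&=\cos2\psi_+\cos2\psi_-\bigl(\sinh^2\ell-\sinh^2(\rho_++\rho_-)\bigr).
\end{align*}
This is positive by \eqref{eq:rho}. It stays positive if we replace $\psi_\pm$ in $H$ by $t\psi_\pm$, with $0\le t\le1$ and $\ell$ fixed. At $t=0$ the diagonal entries equal $\Re\coth z\ell>0$. By continuity $H$ is positive definite.
\end{proof}

The region $\cR$ need not be convex, so uniqueness requires one more argument.

\begin{proposition}\label{prop:unique}
For each $c\ge0$ the set $Z_c$ has at most one point. This point satisfies $a=b$ if $c=0$, and $a<b$ if $c>0$.
\end{proposition}

\begin{proof}
Let $(a,b)\in Z_c$. Since $E$ is symmetric, $0\le\Phi_c(b,a)=8c(b-a)$. If $c>0$, this gives $a\le b$. Equality is impossible, because it would imply $E_a=E_b$ and hence $\beta_+=\beta_-$. If $c=0$, then $(b,a)\in Z_0$ as well. The segment from $(a,b)$ to $(b,a)$ lies in $\cR$, since $\ell$ is constant on it and $\Theta$ is increasing. Lemma~\ref{lem:hess} and $\Phi_0\ge0$ force $a=b$.

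Now let $(a_0,b_0),(a_1,b_1)\in Z_c$ with $a_0\le a_1$. For $a\in[a_0,a_1]$,
\[
\{b\ge a:\ (a,b)\in\cR\}=[\underline b(a),\overline b(a)],\qquad \underline b(a)=\max\{a,\pi/\omega-a\},
\]
where the continuous function $\overline b$ is defined by $\psi_-(a,\overline b(a))=-\eta$. We check that this interval is nonempty. If $\omega a\le\pi/2$, then
\[
\psi_-(a,\underline b(a))=\Theta(a)-\tfrac\pi2\ge\Theta(a_0)-\tfrac\pi2\ge-\eta .
\]
If $\omega a>\pi/2$, we use that $\Theta(2a)-\Theta(a)$ has derivative $\Im(z\tanh za)>0$. This gives
\[
\psi_-(a,a)\ge\psi_-(a_1,a_1)\ge\psi_-(a_1,b_1)\ge-\eta .
\]

By Lemma~\ref{lem:hess}, $\Phi_c(a,\cdot)$ has a unique minimizer $b(a)$ on this interval, and $b(a)$ is continuous. This settles the case $a_0=a_1$. Suppose that $a_0<a_1$, and put $F(a)=\Phi_c(a,b(a))$.

At $b=\overline b(a)$, formula \eqref{eq:grad} gives $\partial_b\Phi_c=2\beta_-\ge0$. So $b(a)$ satisfies the first-order condition for a minimum on the whole half-line $b\ge\underline b(a)$. Fix $a'\in(a_0,a_1)$ and a disc $B$ around $(a',b(a'))$ on which $D^2E>0$. For $a$ near $a'$ we obtain
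\[
F(a)=\min\{\Phi_c(a,b):\ (a,b)\in B,\ b\ge\underline b(a)\}.
\]
The set $B\cap\{b\ge\underline b(a)\}$ is convex, so $F$ is strictly convex near $a'$. Hence $F$ is strictly convex on $[a_0,a_1]$. This contradicts $F\ge0$ and $F(a_0)=F(a_1)=0$.
\end{proof}

\subsection{The Main Result}

We first find the time fractions $q$ that occur as the price varies. Note that
\begin{equation}\label{eq:crit}
\lambda(0)=0\qquad\text{when }\omega=\omega_c .
\end{equation}
Indeed, if $\lambda(0)>0$, the nonempty set $\mathcal M_0$ contains no constant. It then contains a cycle with $E=-2\lambda(0)\ell<0$, contrary to Lemma~\ref{lem:threshold}.

\begin{proposition}\label{prop:q}
For $\omega>\omega_c$, the function $E(a,b)/a$ has a unique minimizer $(a_*,b_*)$ on $(0,\infty)^2$. Put $q_*(\omega)=a_*/(a_*+b_*)$.
\begin{enumerate}
\item[(i)] There is $c_*>0$ with $\beta_-=0$ and $Z_{c_*}=\{(a_*,b_*)\}$. Every $q\in[q_*,\frac12]$ is the time fraction of the point of $Z_c$ for some $c\in[0,c_*]$.
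\item[(ii)] The function $q_*$ is real-analytic on $(\omega_c,\infty)$, and $q_*<\frac12$. It tends to $\frac12$ as $\omega\downarrow\omega_c$. As $\omega\to\infty$, it tends to the root $q_\infty\approx0.371$ of $\tan\pi q=2\pi q$ in $(0,\frac12)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:threshold} and \eqref{eq:Phi}, $\beta_->0$ at $c=0$. Whenever $\beta_->0$, the set $\mathcal M_c$ contains no constant. Then $Z_c\ne\emptyset$, and $c=y_1(a)\le1$ by Lemma~\ref{lem:structure}(iii). So the continuous function $c\mapsto\beta_-$ has a first zero $c_*>0$.

By Lemmas~\ref{lem:local} and~\ref{lem:hess}, all the sets $Z_c$ lie in $[0.9/\omega,\pi/\omega]^2$. Also, $\Phi_c(a,b)$ is jointly continuous in $(c,a,b)$. With Proposition~\ref{prop:unique}, this shows that $Z_c$ is a single point that depends continuously on $c\in[0,c_*]$. Its time fraction is $\frac12$ at $c=0$ and is less than $\frac12$ at $c_*$. Since $\Phi_{c_*}/a=E/a+2\beta_+$, the point of $Z_{c_*}$ is the unique minimizer of $E/a$. The intermediate value theorem completes (i).

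(ii) Uniqueness and the same compact bounds make $(a_*,b_*)$ continuous in $\omega$. The Hessian of $E/a$ at this point is $D^2E/a_*>0$. The implicit function theorem gives analyticity.

We have $E(a_*,b_*)<0$. As $\omega\downarrow\omega_c$, any limit point of $(a_*,b_*)$ therefore has $E\le0$ at $\omega_c$. By \eqref{eq:crit} it belongs to $Z_0$, so its coordinates are equal.

Finally let $\omega\to\infty$. By Lemma~\ref{lem:hess} we may restrict attention to $\pi/\ell\ge\omega/2$ and $\frac15\le q\le\frac12$. In \eqref{eq:Fourier}, at most one $n$ has $|n\pi/\ell-\omega|<\omega/4$. For this $n$ we have $K(n\pi/\ell)\le\frac12+O(\omega^{-2})$, and for all others $K(n\pi/\ell)=O(\omega^{-2})$. Since $|\sin\pi nq|\le n\sin\pi q$,
\[
\frac E{2a}\ge-\frac{4\sin^2\pi q}{\pi^2q}-O(\omega^{-2}),
\]
with equality up to $O(\omega^{-2})$ when $\ell=\pi/\omega$. Hence $q_*$ tends to the unique maximizer of $\sin^2(\pi q)/q$, which is $q_\infty$.
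\end{proof}

Given a cycle, call a probability measure $\sigma$ on $\R/2\ell\mathbb Z$ \emph{balanced} if $\sigma((-a,a)-t)=q$ for almost every $t$. In terms of Fourier coefficients, this means that $\hat\sigma(n)\sin\pi nq=0$ for all $n\ne0$. Consequently:
\begin{itemize}
\item if $q$ is irrational, only the uniform measure is balanced;
\item if $q$ has denominator $N$ in lowest terms, the balanced measures are those invariant under the shift by $2\ell/N$.
\end{itemize}
For a process $X$, write $\nu_t=\operatorname{Law}(e^{-i\omega t}X(t))$ for its distribution in the rotating frame.

\begin{theorem}[Long-run optimal defense]\label{thm:main}
Let $0<p\le\frac12$ and $\omega>0$. Then $\inf_XJ_T(X)=V+O(1/T)$ as $T\to\infty$, whether the initial law is free or prescribed in $\mathcal P_2(\C)$. Problem~\ref{prob} has the following solution.
\begin{enumerate}
\item[(i)] If $\omega\le\omega_c$, then $V=\omega^2/(1+\omega^2)$. If $\omega<\omega_c$, then $M_*=2$. In the latter case put $\cK=\{p\delta_r+(1-p)\delta_{-r}\}$.

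\item[(ii)] If $\omega>\omega_c$, then $E/a$ has a unique minimizer $(a,b)$ subject to $a\ge p(a+b)$. Its time fraction is $q=\max\{p,q_*(\omega)\}$, and
\[
V=\frac{\omega^2}{1+\omega^2}+\frac{p\,E(a,b)}{2a}.
\]
The cycle $y^{a,b}$ traces a strictly convex closed curve, and
\[
M_*=\begin{cases}\infty&\text{if $q$ is irrational},\\ N&\text{if $q$ has denominator $N$ and }p=q,\\ N+1&\text{if $q$ has denominator $N$ and }p<q.\end{cases}
\]
In this case put
\[
\cK=\Bigl\{\frac pq\,(y^{a,b})_\#\sigma+\Bigl(1-\frac pq\Bigr)\delta_{-r}:\ \sigma\text{ balanced}\Bigr\}.
\]

\item[(iii)] Let $\omega\ne\omega_c$. If $T_n\to\infty$ and $J_{T_n}(X^n)\to V$, then
\begin{equation}\label{eq:turnpike}
\frac1{T_n}\int_0^{T_n}\min_{\nu\in\cK}W_2^2(\nu^n_t,\nu)\,dt\longrightarrow0 .
\end{equation}
\end{enumerate}
\end{theorem}

When $q$ is irrational, $\cK$ is a single measure, with a positive density along the whole curve.

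\begin{proof}
\emph{Step 1: the price.} Let $\omega>\omega_c$. If $p\le q_*$, take $c=c_*$. Otherwise use Proposition~\ref{prop:q} to choose $c$ with time fraction $p$. Let $Z_c=\{(a,b)\}$. Then $q=\max\{p,q_*\}$, and either $\beta_-=0$ or $q=p$. For any pair with $a'\ge p(a'+b')$, inequality \eqref{eq:Phi} gives
\[
\frac{p\,E(a',b')}{2a'}\ge-p\beta_+-\frac{pb'}{a'}\beta_-\ge-p\beta_+-(1-p)\beta_- .
\]
Equality holds throughout at $(a,b)$, and nowhere else. So $(a,b)$ is the minimizer in (ii), and its curve is strictly convex by Lemma~\ref{lem:structure}.

For $\omega\le\omega_c$, take $c=\beta_\pm=0$ and define $\cL$ by \eqref{eq:L}. In both cases the claimed value is
\[
\bar V=1-r-p\beta_+-(1-p)\beta_- .
\]

\emph{Step 2: a decomposition of the cost.} For $\nu\in\mathcal P_2(\C)$ let
\[
G(\nu)=\min\bigl\{4\,\E\bigl(S(Y_1-c)\bigr)^-:\ Y\sim\nu,\ S\in\{\pm1\},\ \mathbb P(S=1)=p\bigr\}.
\]
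The function $G$ is nonnegative and Lipschitz for $W_2$. It vanishes exactly when
\begin{equation}\label{eq:G0}
\nu(y_1>c)\le p\le\nu(y_1\ge c).
\end{equation}
A coupling with $\mu_t$ is a choice of such a label $S$. Hence \eqref{eq:Ls} and \eqref{eq:mislabel} give, with $Y(t)=e^{-i\omega t}X(t)$,
\begin{equation}\label{eq:decomp}
J_T(X)=\bar V+\frac1T\,\E\int_0^T\cL(Y,\dot Y)\,dt+\frac1T\int_0^TG(\nu_t)\,dt .
\end{equation}
Let $\Pi$ be the projection onto the closed unit disc. The attackers lie in this disc, so
\[
J_T(X)\ge J_T(\Pi X)+\frac1T\int_0^T\E|X-\Pi X|^2\,dt .
\]
It therefore suffices to prove the lower bound on $J_T$, and then \eqref{eq:turnpike}, for plans in the disc.

\emph{Step 3: the case $\omega\le\omega_c$.} Put $k=\omega/\Omega$, and let $k_c\ge k$ be its value at $\omega_c$. The substitution $y(t)=r\zeta(\Omega t)$ turns $\cL$ into $r\Lambda_k$, where
\[
\Lambda_k=|\dot\zeta|^2+2k\Im(\bar\zeta\dot\zeta)+\min_s|\zeta-s|^2=\frac k{k_c}\Lambda_{k_c}+\Bigl(1-\frac k{k_c}\Bigr)\Lambda_0 .
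\]
By \eqref{eq:crit} and \eqref{eq:cal}, $\int\Lambda_{k_c}$ is bounded below on paths with endpoints in a fixed bounded set. Thus, for paths in the disc,
\[
\int_0^T\cL\,dt\ge\Bigl(1-\frac k{k_c}\Bigr)\int_0^T\min_s|y-sr|^2\,dt-C .
\]
For $\bar\nu=p\delta_r+(1-p)\delta_{-r}$ we have $W_2^2(\nu_t,\bar\nu)=\E\min_s|Y(t)-sr|^2+rG(\nu_t)$. Since $r\le1$, \eqref{eq:decomp} yields
\[
J_T(X)\ge\bar V+\Bigl(1-\frac k{k_c}\Bigr)\frac1T\int_0^TW_2^2(\nu_t,\bar\nu)\,dt-\frac CT .
\]
The plan with $Y$ constant and of law $\bar\nu$ has two groups and costs $\bar V$. So $V=\bar V$, and \eqref{eq:turnpike} holds for $\omega<\omega_c$.

\emph{Step 4: the value for $\omega>\omega_c$.} Since $u$ is bounded on the disc, \eqref{eq:cal} and \eqref{eq:decomp} give $J_T\ge\bar V-C/T$.

Conversely, let $\sigma$ be balanced. With probability $p/q$ take $Y(t)=y^{a,b}(t+\tau)$ with $\tau\sim\sigma$, and otherwise take $Y\equiv-r$. The second option occurs only when $\beta_-=0$, so $Y$ is calibrated. Hence $\int_0^T\cL\,dt$ is bounded. By Lemma~\ref{lem:structure}(iii), and because $-r<c$, we have $\nu_t(y_1>c)=p$ for almost every $t$. So $G(\nu_t)=0$ for these $t$, and $J_T\le\bar V+C/T$. Thus $V=\bar V$.

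If $q$ has denominator $N$, we may take $\sigma$ uniform on $N$ equally spaced points. This gives the upper bounds on $M_*$. Here and in Step 3, a prescribed initial law is accommodated by linear interpolation on $[0,1]$, which changes $J_T$ by $O(1/T)$.

\emph{Step 5: convergence for $\omega>\omega_c$.} Let $J_{T_n}(X^n)\to V$, with paths in the disc. Each of the last two terms in \eqref{eq:decomp} is at least $-C/T_n$, so both tend to zero.

Let $P^n_t$ be the law of $Y^n(t+\cdot)$, and let $\tau_n$ be uniform on $[0,T_n]$. The means of the random probability measures $P^n_{\tau_n}$ are tight by Lemma~\ref{lem:compact}. Random probability measures with tight means are tight \cite[Chapter~I.2]{Sz}. Let $P$ be a limit in law along a subsequence. Its mean is concentrated on $\mathcal M_c$, and $\beta_+>0$. Hence, almost surely,
\[
P=\vartheta\int\delta_{y^{a,b}(\tau+\cdot)}\,d\sigma(\tau)+(1-\vartheta)\,\delta_{-r}
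\]
for some $\vartheta\in[0,1]$ and some probability measure $\sigma$.

Write $\nu^P_t$ for the marginal of $P$ at time $t$. For each fixed $t$,
\[
\E\,G(\nu_t^P)=\lim_n\frac1{T_n}\int_0^{T_n}G(\nu^n_{t'})\,dt'=0 .
\]
By continuity in $t$, almost surely $G(\nu^P_t)=0$ for all $t$. The measure $\nu_t^P$ charges the line $y_1=c$ for at most countably many $t$. For all other $t$, \eqref{eq:G0} gives $\vartheta\,\sigma((-a,a)-t)=p$. Averaging over a period gives $\vartheta=p/q$, and so $\sigma$ is balanced.

Thus $\nu_0^P\in\cK$ almost surely. The set $\cK$ is compact, and the squared distance to it is bounded and continuous on probability measures in the disc. Every subsequence has a further subsequence of this kind, so \eqref{eq:turnpike} follows.

\emph{Step 6: the number of groups.} Let $\omega\ne\omega_c$ and $V_M=V$. By \eqref{eq:turnpike}, some $\nu\in\cK$ is a limit of measures supported on at most $M$ points. So $\nu$ has at most $M$ support points. For $\omega<\omega_c$ this gives $M\ge2$.

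For $\omega>\omega_c$, the map $y^{a,b}$ is injective on $\R/2\ell\mathbb Z$. If $p<q$, the constant $-r$ is calibrated, so the curve avoids $-r$ by Lemma~\ref{lem:structure}(i). A balanced measure has infinite support if $q$ is irrational, and at least $N$ support points otherwise. This proves the lower bounds on $M_*$.
\end{proof}

\begin{corollary}\label{cor:ring}
If $p=\frac12$, two groups attain $V$ at every speed. If $0<p<\frac12$, there is $\omega_p>\omega_c$ such that $M_*=\infty$ for all but countably many $\omega\in(\omega_c,\omega_p)$. If $p<q_\infty$, the same holds for all but countably many large $\omega$.
\end{corollary}

\begin{proof}
For $p=\frac12$ we have $q=\frac12$ above the threshold, and Step 3 covers $\omega\le\omega_c$. The function $q_*$ is analytic and nonconstant, so it is irrational outside a countable set. By Proposition~\ref{prop:q}(ii), $q=q_*>p$ in the stated ranges.
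\end{proof}

For example, at large speeds, attackers divided in the ratio $2:3$ require five defender groups. Attackers divided in the ratio $1:2$ require a ring together with one further group, except at countably many speeds.

\section{Mean-Field Game with Small Diffusion}\label{s:mfg}

We now allow diffusion $\varepsilon\ge0$, a measurable attacker flow $\tilde\mu_t\in\mathcal P_2(\C)$, and a bounded measurable weight $\kappa(t)>0$. For instance, $\tilde\mu_t$ may consist of two narrow Gaussians. The defenders follow
\[
dX=v\,dt+\sqrt{2\varepsilon}\,dB,\qquad X(0)\sim m_0 .
\]
Here $B$ is a planar Brownian motion on any filtered probability space, and $v$ is progressively measurable and square integrable. The population cost is
\[
\tilde J(X)=\frac1T\int_0^T\Bigl(\E|v|^2+\kappa(t)\,W_2^2(m_t,\tilde\mu_t)\Bigr)dt .
\]
An \emph{equilibrium} is a process that minimizes
\[
\E\int_0^T\bigl(|v|^2+\kappa(t)\,\varphi_{m_t\to\tilde\mu_t}(X(t))\bigr)\,dt
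\]
when its own flow of laws $m_t$, and the associated potentials, are held fixed. This is the probabilistic form of
\[
\begin{cases}
-\partial_tw-\varepsilon\Delta w+\frac14|Dw|^2=\kappa(t)\,\varphi_{m_t\to\tilde\mu_t},&w(T)=0,\\
\partial_tm-\varepsilon\Delta m-\frac12\operatorname{div}(m\,Dw)=0,&m(0)=m_0,
\end{cases}
\]
the planar version of the system in \cite{AAHKB} with zero terminal cost. By \eqref{eq:dual}, every equilibrium minimizes $\tilde J$.

\begin{theorem}\label{thm:noise}
Let $0<p\le\frac12$, $\omega\ne\omega_c$ and $m_0\in\mathcal P_2(\C)$. Suppose that
\[
T_n\to\infty,\qquad\varepsilon_n\to0,\qquad\sup_{t\le T_n}\bigl(W_2(\tilde\mu^n_t,\mu_t)+|\kappa_n(t)-1|\bigr)\to0,
\]
with no relation between the rates. Let $X^n$ be an equilibrium for these data or, more generally, any process with $\tilde J_n(X^n)\le\inf\tilde J_n+o(1)$. Then $\tilde J_n(X^n)\to V$, and \eqref{eq:turnpike} holds.
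\end{theorem}

\begin{proof}
Let $dR=-R\,dt+\sqrt{2\varepsilon_n}\,dB$ with $R(0)=0$. Then $\E|R(t)|^2\le2\varepsilon_n$ for all $t$. If $X$ is a controlled diffusion, then $X-R$ is a plan with velocity $v+R$. The triangle inequalities in $W_2$ and $L^2$ give, uniformly in $X$,
\begin{equation}\label{eq:compare}
\bigl|J_{T_n}(X-R)^{1/2}-\tilde J_n(X)^{1/2}\bigr|\le o(1)\bigl(1+\tilde J_n(X)^{1/2}\bigr).
\end{equation}
By Theorem~\ref{thm:main}, there is a plan $X'$ with initial law $m_0$ and cost $V+O(1/T_n)$. Sample it at time $0$, independently of $B$. Then $X'+R$ is a controlled diffusion with $v=\dot X'-R$. So \eqref{eq:compare} gives $\inf\tilde J_n\le V+o(1)$.

Now apply \eqref{eq:compare} to $X^n$ and use $J_{T_n}\ge V-C/T_n$. It follows that both $\tilde J_n(X^n)$ and $J_{T_n}(X^n-R)$ tend to $V$. Theorem~\ref{thm:main}(iii) applies to $X^n-R$. Its marginals are within $\sqrt{2\varepsilon_n}$ of those of $X^n$ in $W_2$, which proves \eqref{eq:turnpike} for $X^n$.
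\end{proof}

\end{document}
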